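# Randomized Chain of Couplings: Layer-by-Layer Variational Inference Converges under Isoperimetry at Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows are a standard tool for approximating a density $p\propto e^{-V}$ on $\mathbb R^d$ that is known only up to normalization. A natural way to train them is to add one simple layer at a time. To our knowledge, no convergence rate is known for this form of variational inference beyond Gaussian targets. We first show that the usual half split of the coordinates can be exponentially slow on log-concave targets of condition number 3. We then propose the Randomized Chain of Couplings (RCC), which adds $d$ auxiliary variables and randomizes the number of coordinates that each layer moves. Whenever $\nabla V$ is $L$-Lipschitz, every layer is trained by a strongly convex problem and the chain converges to $p$ in total variation, even if $p$ is multimodal. Under a log-Sobolev inequality with constant $\alpha$, the expected KL divergence falls by a factor $\varepsilon$ within $O(\frac L\alpha\log d\,\log\frac1\varepsilon)$ layers, and this rate is tight for the method. For strongly log-concave targets the auxiliary variables can be dropped, and in that setting no predetermined schedule of mask sizes avoids the factor $\log d$. Our guarantees concern depth under the population loss and allow inexact training.

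## 1 Introduction

Bayesian posteriors and equilibrium laws in physics are specified by a potential $V$, and their normalizing constant $Z=\int e^{-V}$ is unknown. Variational inference (VI) replaces such a target by a distribution that is easy to sample and has an explicit density. It fits this distribution by minimizing the KL divergence to the target, which is the gap between $\log Z$ and the evidence lower bound (ELBO).

**Variational inference with flows.** Gaussian and product approximations have an error that further computation cannot remove. Normalizing flows address this by pushing a Gaussian through invertible layers (Rezende & Mohamed, 2015). They are used in molecular simulation (Noé et al., 2019) and lattice field theory (Albergo et al., 2019). Training all layers jointly is a non-convex problem, and the result can miss modes of the target.

### 1.1 Coupling Layers

A coupling layer on $\mathbb R^n$ (Dinh et al., 2017; Durkan et al., 2019) has an *active* set $A\subseteq[n]$, also called its mask, and a *passive* set $P=[n]\setminus A$. It is a $C^1$ diffeomorphism of the form
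$$
F_P(z)=z_P,\qquad F_i(z)=z_i+u_i(z_i,z_P),\quad \partial_iF_i>0\qquad(i\in A).
$$
No active coordinate sees another active coordinate. The layer and its inverse can therefore be evaluated in parallel over $A$, and its log-determinant is $\sum_{i\in A}\log\partial_iF_i$. We call the layer *elementary* if every $u_i$ is smooth and compactly supported.

### 1.2 Layer-by-Layer Training

An alternative to joint training is to fit one layer, freeze it, and repeat. Brennan et al. (2020) do this with *lazy maps*, which act on a low-dimensional subspace. Chen & Liu (2025) do it with coordinatewise maps in rotated bases. Each subproblem is small, but it is unclear whether the chain reaches the target and how long it must be.

## 2 Problem Formulation and Overview of Results

### 2.1 Problem Formulation

Let $\nu\propto e^{-U}$ be a density on $\mathbb R^n$ with $\nabla U$ Lipschitz. It will be either $p$ or a lift of $p$. Let $\mathcal P$ be the set of positive densities with finite second moment and integrable log-density. The divergence $\mathrm{KL}(Q\|\nu)$ is finite for all $Q\in\mathcal P$.

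A layer is *admissible* for $Q\in\mathcal P$ if $u_i\in L^2(Q)$ and $\log\partial_iF_i\in L^1(Q)$ for all $i\in A$. In that case $F_\#Q\in\mathcal P$, and a change of variables gives
$$
\ell_Q(F):=\mathbb E_Q\Big[U(F(z))-U(z)-\sum_{i\in A}\log\partial_iF_i(z)\Big]=\mathrm{KL}(F_\#Q\|\nu)-\mathrm{KL}(Q\|\nu).\tag{1}
$$
This loss can be estimated from samples of the current flow and evaluations of $U$. We write $\ell^\star(Q,A)\in[-\mathrm{KL}(Q\|\nu),0]$ for its infimum over elementary layers with active set $A$.

The problem is to determine how many layers, each trained on (1) alone, are needed to approximate $p$.

### 2.2 The Gap in Existing Theory

- **Restricted families.** Rates are known for Gaussian VI (Lambert et al., 2022) and mean-field VI (Jiang et al., 2024) on log-concave targets. The limit is the best member of the family, which generally differs from $p$.
- **Greedy compositions.** Brennan et al. (2020) prove weak convergence without a rate. For the method of Chen & Liu (2025), we know of rates only for Gaussian targets.
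- **Coupling flows.** In density estimation, Draxler et al. (2022) obtain a rate for the covariance part of the loss, and Draxler et al. (2024) prove convergence in a measure weaker than KL. Lee, Pabbaraju et al. (2021) show that padded affine couplings can represent log-concave targets, but do not analyze training.
- **Other iterations on measures.** Wasserstein proximal methods converge linearly on strongly log-concave targets (Salim et al., 2020), but each step needs an unrestricted transport map. Markov chains can be parallelized under isoperimetry (Anari et al., 2024), but they return no density.

The closest quantitative result is due to Ascolani et al. (2024). An optimal update of one active coordinate has the same effect on the law as a Gibbs step. Their theorem therefore gives depth $O(\kappa d\log\frac1\varepsilon)$ for strongly log-concave targets of condition number $\kappa$.

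### 2.3 Contributions

We reduce the dependence on dimension from $d$ to $\log d$ and remove log-concavity. Write $H_d=\sum_{r=1}^d1/r\le1+\ln d$.

**Table 1.** Guarantees after $T$ exactly trained layers. Here $K_0$ is the initial KL divergence and $\kappa=L/\alpha$.

| Smooth target | Option | Expected error | Bound | Proof |
|---|---|---|---|---|
| Arbitrary | 2 | Relaxed Fisher information | $O(LH_dK_0/T)$ | App. B |
| Poincaré | 2 | Squared total variation | $O(\kappa H_dK_0/T)$ | App. B |
| Log-Sobolev | 2 | KL | $K_0e^{-T/(24\kappa H_d)}$ | App. C |
| Strongly log-concave | 1 | KL | $K_0e^{-T/(\kappa H_d)}$ | App. C |

- Every subproblem is strongly convex, including for multimodal targets. It is enough to obtain a fixed fraction of its optimal decrease.
- The log-Sobolev rate is tight for the method up to a constant factor (Theorem 5.11).
- Without auxiliary variables, every predetermined schedule of mask sizes needs $\Omega(\log d\log\frac1\varepsilon)$ layers (Theorem 5.10). The half split needs exponentially many in $\varepsilon^{-1/4}$ (Proposition 3.2).

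**Techniques from earlier work.** We bound a randomly restricted subproblem by its smoothness majorant and then average over the restriction. This is the method used for parallel coordinate descent (Richtárik & Takáč, 2016) and for chains of low-rank adapters (Malinovsky et al., 2024). The comparison with a damped Knothe–Rosenblatt map is from Ascolani et al. (2024). Averaging over orderings is standard for any-order autoregressive and masked models (Uria et al., 2014; Lavenant & Zanella, 2025). Our lift is that of the proximal sampler (Lee, Shen & Tian, 2021; Chen et al., 2022), and auxiliary variables for flows appear in Huang et al. (2020).

## 3 Why the Usual Half Split Stalls

The following assumption holds throughout.

**Assumption 3.1 (Smoothness).** The function $e^{-V}$ is integrable and $\nabla V$ is $L$-Lipschitz.

Smoothness and strong convexity together do not make an arbitrary chain converge. Moving many coordinates at once hides them from each other.

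**Counterexample.** Let $\gamma=N(0,I_d)$. For $2\le k\le d$, let $p_k\propto e^{-V_k}$, where
$$
V_k(x)=\frac{|x|^2}2-\frac1{6k^2}\prod_{i=1}^k\tanh(kx_i).\tag{2}
$$

**Proposition 3.2.** *Take $\nu=p_k$.*

1. *We have $\frac12I\preceq\nabla^2V_k\preceq\frac32I$ and $\mathrm{KL}(\gamma\|p_k)\ge1/(400k^4)$.*
2. *If $|A\cap[k]|\ne1$, the identity is the only admissible layer with $\ell_\gamma(F)\le0$.*
3. *Let $d$ be even. Start at $\gamma$, draw independent uniform masks of size $d/2$, and use any admissible layers that do not increase the loss. The law $q_T$ after $T$ layers satisfies*
$$
\mathbb E\,\mathrm{KL}(q_T\|p_k)\ge\frac{1-Tke^{-k/4}}{400k^4}.
$$

Reaching error $\varepsilon=1/(800k^4)$ with half splits thus takes $\exp(\Omega(\varepsilon^{-1/4}))$ layers. For $k=d$, no mask of size two or more makes any progress. On the other hand, masks of size one need $d$ layers just to touch every coordinate.

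**Loss of convexity.** There is a second obstacle. The loss (1) is convex in the map when $U$ is convex (Kim et al., 2013), but this can fail for a multimodal target.

## 4 Randomized Chain of Couplings (RCC)

We address the first obstacle by mixing all mask sizes, and the second by lifting the target.

**Definition 4.1 (Harmonic mask).** Let $B$ be a block of $d$ coordinates. Draw $r\in[d]$ with probability $1/(rH_d)$, and then draw $A$ uniformly among the $r$-element subsets of $B$.

**Definition 4.2 (Lifted target).** Set $h=1/(2L)$. The lifted target on $\mathbb R^{2d}$ is
$$
\nu(x,y)=p(x)\,N(y;x,hI),\qquad U(x,y)=V(x)+L|y-x|^2 .
$$

> **Algorithm 1: Randomized Chain of Couplings (RCC)**
>
> 1. **Input:** a Gaussian $q_0$ on $\mathbb R^d$ and a depth $T$.
> 2. (Option 1) Set $\nu=p$ and $Q_0=q_0$. (Option 2) Let $\nu$ be the lifted target and set $Q_0(x,y)=q_0(x)N(y;x,hI)$.
> 3. **For** $t=0,\dots,T-1$:
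>    - (Option 1) Set $B=[d]$. (Option 2) Let $B$ be the $x$-block with probability $3/4$ and the $y$-block otherwise.
>    - Draw a fresh harmonic mask $A_t\subseteq B$. All other coordinates are passive.
>    - Fit an admissible layer $F^t$ with active set $A_t$ by approximately minimizing $\ell_{Q_t}$.
>    - Set $Q_{t+1}=F^t_\#Q_t$.

**Description of the algorithm.** New layers are attached at the output of the flow. Write $K_t=\mathrm{KL}(Q_t\|\nu)$ and let $q_t$ be the $x$-marginal of $Q_t$. Then $K_0=\mathrm{KL}(q_0\|p)$ and $\mathrm{KL}(q_t\|p)\le K_t$. In Option 2 the explicit density is the joint one. The normalizing constant of $\nu$ is a known multiple of $Z$, so $K_t$ is still the gap of a computable ELBO for $\log Z$.

**Convexity of the subproblem.** The lifted potential is $L$-strongly convex and $3L$-smooth in $x$, and its Hessian in $y$ is $2LI$. Each layer moves only one block. Admissible layers with a given mask form a convex set, and $-\log$ is convex. Hence in Option 2, $\ell_{Q_t}$ is $L$-strongly convex in the $L^2(Q_t)$ norm, whether or not $V$ is convex.

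**Assumption 4.3 (Training accuracy).** There are $\beta\in(0,1]$ and $\delta\ge0$ such that
$$
\mathbb E\big[\ell_{Q_t}(F^t)\mid\text{past},A_t\big]\le\beta\,\ell^\star(Q_t,A_t)+\delta .
$$

An exact minimizer has $\beta=1$ and $\delta=0$. For every $\beta<1$, some elementary layer satisfies the condition with $\delta=0$. The term $\delta$ accounts for finite networks and stochastic optimization.

## 5 Theory

### 5.1 Progress of one layer

For a block $B$, define the conditional divergence
$$
K_B(Q)=\mathbb E_Q\,\mathrm{KL}\big(Q(\cdot\mid z_{B^c})\,\|\,\nu(\cdot\mid z_{B^c})\big).
$$
This is the decrease that an exact update of the whole block would achieve. One coupling layer recovers a fraction of it that depends only logarithmically on $d$.

**Lemma 5.1.** *Let $|B|=d$. Suppose $U$ is $m$-strongly convex and $M$-smooth in $z_B$ for every $z_{B^c}$. For every $Q\in\mathcal P$, a harmonic mask $A\subseteq B$ satisfies*
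$$
\mathbb E_A\,\ell^\star(Q,A)\le-\frac{m}{MH_d}\,K_B(Q).
$$

The lemma requires no smoothness or log-concavity of $Q$. This matters because training need not preserve either property.

In Option 2, let $a(Q)$ and $b(Q)$ denote $K_B(Q)$ for the $x$-block and the $y$-block. Their ratios $m/M$ are $1/3$ and $1$. Lemma 5.1 and Assumption 4.3 give
$$
\mathbb E[K_{t+1}\mid\text{past}]\le K_t-\frac{\beta}{4H_d}\big(a(Q_t)+b(Q_t)\big)+\delta.\tag{3}
$$
It remains to relate $a+b$ to the distance from the target.

### 5.2 Convergence results

Without isoperimetry, progress is commonly measured by the relative Fisher information $4\mathbb E_p|\nabla\sqrt{q/p}|^2$ (Balasubramanian et al., 2022). This can be infinite for a flow, so we use its Moreau envelope in the Hellinger distance:
$$
\mathcal I(q)=4\inf_{\phi\in C^\infty}\Big\{\mathbb E_p|\nabla\phi|^2+L\,\mathbb E_p\big(\phi-\sqrt{q/p}\big)^2\Big\}.
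$$

**Theorem 5.2.** *Let Assumptions 3.1 and 4.3 hold, and let $\tau$ be uniform on $\{0,\dots,T-1\}$. RCC with Option 2 satisfies*
$$
\mathbb E\,\mathcal I(q_\tau)\le\frac{96LH_d}{\beta}\Big(\frac{K_0}T+\delta\Big).
$$
*If $\delta=0$, then $q_t\to p$ in total variation almost surely.*

In particular, no mode of the target is lost in the limit. Isoperimetry makes this quantitative.

**Corollary 5.3.** *Suppose in addition that $\alpha\operatorname{Var}_p\phi\le\mathbb E_p|\nabla\phi|^2$ for all smooth $\phi$. Then*
$$
\mathbb E\,\mathrm{TV}(q_\tau,p)^2\le\frac{24(1+L/\alpha)H_d}{\beta}\Big(\frac{K_0}T+\delta\Big).
$$

A linear rate follows from the log-Sobolev inequality, which covers strongly log-concave targets and their bounded perturbations.

**Assumption 5.4 (Log-Sobolev inequality).** For some $\alpha\in(0,L]$ and all smooth $\phi$,
$$
\operatorname{Ent}_p(\phi^2)\le\frac2\alpha\,\mathbb E_p|\nabla\phi|^2,
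$$
where $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. We set $\kappa=L/\alpha$.

The contraction theorem for the proximal sampler (Chen et al., 2022) assumes that each step makes one conditional exact. In our chain neither conditional need ever be exact, so we need an inequality valid for every joint law.

**Lemma 5.5.** *Under Assumptions 3.1 and 5.4, every $Q\in\mathcal P$ satisfies $a(Q)+b(Q)\ge\mathrm{KL}(Q\|\nu)/(6\kappa)$.*

Our main result follows.

**Theorem 5.6.** *Let Assumptions 3.1, 4.3 and 5.4 hold. RCC with Option 2 satisfies*
$$
\mathbb E\,\mathrm{KL}(q_T\|p)\le\mathbb EK_T\le\Big(1-\frac{\beta}{24\kappa H_d}\Big)^TK_0+\frac{24\kappa H_d}{\beta}\,\delta .
$$

**Corollary 5.7.** *In Theorem 5.6, let $q_0=N(x_0,I/L)$ with $\nabla V(x_0)=0$, and take $\beta=\frac12$ and $\delta=0$. For $\varepsilon\in(0,1)$, we have $\mathbb EK_T\le\varepsilon$ after $T=\lceil48\kappa H_d\ln(2\kappa d/\varepsilon)\rceil$ layers.*

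For strongly log-concave targets the lift is unnecessary.

**Theorem 5.8.** *Let Assumptions 3.1 and 4.3 hold, let $V$ be $\alpha$-strongly convex, and set $\kappa=L/\alpha$. RCC with Option 1 satisfies*
$$
\mathbb E\,\mathrm{KL}(q_T\|p)\le\Big(1-\frac{\beta}{\kappa H_d}\Big)^TK_0+\frac{\kappa H_d}{\beta}\,\delta .
$$

**Remark 5.9.** The proofs use only the current law $Q_t$. The bounds therefore survive joint retraining between rounds, provided it stays in $\mathcal P$ and does not increase the loss.

### 5.3 Lower bounds

The dependence on $d$ and on the accuracy in Theorem 5.8 cannot be improved by changing the mask sizes.

**Theorem 5.10.** *Let $d\ge4$. In Option 1, start from $\gamma$ and replace the mask sizes by any sequence $r_0,\dots,r_{T-1}$, possibly random, chosen in advance and independently of the target. Draw the masks independently and uniformly given their sizes, and use any admissible layers that do not increase the loss. For one of the targets (2), all of which have condition number at most $3$,*
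$$
\mathbb E\,\mathrm{KL}(q_T\|p_k)\ge\exp\Big(-\frac{14\,T}{\lfloor\log_2d\rfloor-1}\Big)\mathrm{KL}(q_0\|p_k).
$$

The product $\kappa H_d$ in Theorem 5.6 is the true time scale of the method.

**Theorem 5.11.** *For all $d\ge2$ and $0<\alpha\le L$, there are a target satisfying Assumptions 3.1 and 5.4 and a Gaussian $q_0\ne p$ for which Option 2 with exact minimization satisfies, for every $T$,*
$$
\mathbb E\,\mathrm{KL}(q_T\|p)\ge\Big(1-\frac{3}{4\kappa H_d}\Big)^TK_0 .
$$

## 6 Conclusion

A coupling flow can be fitted to any smooth unnormalized density by a sequence of strongly convex problems. Under a log-Sobolev inequality the error decays linearly, and the dimension enters the rate only through $H_d$.

These are bounds on depth. We do not bound the network size or the number of samples needed to meet Assumption 4.3, so we do not obtain a polynomial-time sampler. We also leave open whether polylogarithmic depth is possible for non-log-concave targets without auxiliary variables, and whether another training rule improves the dependence on $\kappa$.

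# Appendix

## A Analysis of One Layer

Fix $Q\in\mathcal P$ and write $w=z_{B^c}$. For $i\in B$, $S\subseteq B\setminus\{i\}$ and a function $u(z_i,z_S,w)$, define
$$
J_i(u)=\mathbb E_Q\Big[u\,\partial_iU+\frac M2u^2-\log(1+\partial_iu)\Big],\qquad G(i,S)=-\inf_uJ_i(u).
$$
The infimum is over smooth compactly supported functions of $(z_i,z_S,w)$ with $1+\partial_iu>0$. The functional $J_i$ is convex and $J_i(0)=0$. Also $\partial_iU\in L^2(Q)$, since $\nabla U$ is Lipschitz.

### A.1 Smooth maps suffice

**Lemma A.1.** *Let $u(z_i,z_S,w)$ be Borel and locally absolutely continuous in $z_i$. Suppose $1+\partial_iu>0$ almost everywhere, $u\in L^2(Q)$ and $\log(1+\partial_iu)\in L^1(Q)$. Then $G(i,S)\ge-J_i(u)$.*

*Proof.* We make four replacements, each of which increases $J_i$ by an arbitrarily small amount at most.

First, convexity gives $J_i((1-\eta)u)\le(1-\eta)J_i(u)$. We may therefore assume $1+\partial_iu\ge\eta$ for some $\eta\in(0,1)$.

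Second, clip $u$ to $[-N,N]$. Its derivative becomes $\partial_iu\,\mathbf 1_{\{|u|<N\}}$ almost everywhere, so the lower bound is kept. As $N\to\infty$, $J_i$ converges by dominated convergence. We may assume $|u|\le N$.

Third, mollify in all arguments. The derivative $\partial_iu$ is locally integrable jointly, because $\int_{-R}^R(1+\partial_iu)\,dz_i\le2R+2N$. The mollified functions keep both bounds. They and their $i$-th derivatives converge Lebesgue-almost everywhere, and hence $Q$-almost everywhere. The first two terms of $J_i$ converge by dominated convergence. The last integrand is at most $\log(1/\eta)$, so the reverse Fatou lemma bounds its limit superior by the value at $u$.

Fourth, multiply by a smooth cutoff with values in $[0,1]$ that equals one on the ball of radius $R$ and has gradient at most $2/R$. For large $R$, the product $\tilde u$ satisfies $1+\partial_i\tilde u\ge\eta-2N/R\ge\eta/2$. The argument of the third step applies as $R\to\infty$. ∎

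### A.2 Proof of Lemma 5.1

**Step 1: active coordinates contribute separately.** By $M$-smoothness in the block, every elementary layer with $A\subseteq B$ satisfies $\ell_Q(F)\le\sum_{i\in A}J_i(u_i)$. The functions $u_i$ can be chosen independently, so
$$
-\ell^\star(Q,A)\ge\sum_{i\in A}G(i,B\setminus A).\tag{4}
$$
In particular, all the nonnegative numbers $G(i,S)$ are finite.

**Step 2: every ordering has a large total gain.** We claim that every ordering $\sigma$ of $B$ satisfies
$$
\sum_{k=1}^dG\big(\sigma_k,\{\sigma_1,\dots,\sigma_{k-1}\}\big)\ge\frac mM\,K_B(Q).\tag{5}
$$
Relabel so that $\sigma_k=k$, and set $Q'(z)=Q(w)\,\nu(z_B\mid w)$.

We first check that $Q'\in\mathcal P$. The mode $z^*(w)$ of $\nu(\cdot\mid w)$ satisfies $|z^*(w)|\le|\nabla_BU(0,w)|/m\le C(1+|w|)$. Strong convexity and smoothness place $\nu(\cdot\mid w)$ between fixed multiples of $e^{-M|z_B-z^*(w)|^2/2}$ and $e^{-m|z_B-z^*(w)|^2/2}$. So $Q'$ has a finite second moment and an integrable log-density.

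Marginals of a density in $\mathcal P$ also have integrable log-densities. This follows from data processing for the divergence to the standard Gaussian.

Let $R$ be the Knothe–Rosenblatt map that fixes $w$ and sends $Q$ to $Q'$. Its component $R_k$ is the increasing map from $Q(\cdot\mid z_{<k},w)$ to $Q'(\cdot\mid R_{<k},w)$, and we take it to be the identity on the null set where the former is undefined. The latter density is positive and continuous. Hence $R_k$ is locally absolutely continuous in $z_k$, with
$$
\partial_kR_k=\frac{Q(z_k\mid z_{<k},w)}{Q'(R_k\mid R_{<k},w)}>0\quad\text{almost everywhere}.
$$
Since $R_\#Q=Q'$, the preceding paragraphs show that $v_k:=R_k-z_k\in L^2(Q)$ and $\log\partial_kR_k\in L^1(Q)$. Summing the logarithms gives
$$
\sum_k\log\partial_kR_k=\log\frac{Q(z_B\mid w)}{\nu(z_B\mid w)}+U(R(z))-U(z).
$$
Take expectations and apply $m$-strong convexity to $U(R(z))-U(z)$:
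$$
\sum_k\mathbb E_Q\Big[v_k\,\partial_kU+\frac m2v_k^2-\log\partial_kR_k\Big]\le-K_B(Q).\tag{6}
$$
Set $s=m/M$. Then $Ms^2=ms$, and concavity of the logarithm gives $\log(1+s\,\partial_kv_k)\ge s\log\partial_kR_k$. By (6),
$$
\sum_kJ_k(sv_k)\le-sK_B(Q).
$$
The function $sv_k$ depends only on $(z_{\le k},w)$, and $|\log(1+s\,\partial_kv_k)|\le|\log\partial_kR_k|$. Lemma A.1 therefore applies and proves (5).

**Step 3: averaging.** Let $D_r$ be the average of $G(i,S)$ over pairs with $|S|=d-r$ and $i\notin S$. For a uniform ordering, the $k$-th term in (5) has mean $D_{d-k+1}$. Thus $\sum_rD_r\ge(m/M)K_B(Q)$.

For a uniform mask of size $r$, the right side of (4) has mean $rD_r$. Therefore
$$
-\mathbb E_A\,\ell^\star(Q,A)\ge\sum_{r=1}^d\frac{rD_r}{rH_d}\ge\frac m{MH_d}K_B(Q).\qquad∎
$$

## B Analysis for General Smooth Targets

### B.1 Conditional divergences control the relaxed Fisher information

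**Lemma B.1.** *In Option 2, if $Q\in\mathcal P$ has $x$-marginal $q$, then $\mathcal I(q)\le24L\,(a(Q)+b(Q))$.*

*Proof.* Every nonnegative $W$ satisfies $\operatorname{Var}W\le\operatorname{Ent}(W^2)$. Indeed, after scaling to $\mathbb EW^2=1$, Jensen's inequality gives $\operatorname{Ent}(W^2)\ge-\log\big((\mathbb EW)^2\big)\ge1-(\mathbb EW)^2$.

All norms and conditional expectations below are under $\nu$. Set
$$
W=\sqrt{Q/\nu},\qquad f=\mathbb E[W\mid x],\qquad g=\mathbb E[W\mid y],\qquad \phi=\mathbb E[g\mid x].
$$
The quantities $a$ and $b$ are the mean conditional entropies of $W^2$ given $y$ and given $x$. Hence $\|W-g\|^2\le a$ and $\|W-f\|^2\le b$. Since $\phi$ is the best approximation to $g$ by a function of $x$,
$$
\|g-\phi\|^2\le\|g-f\|^2\le2(a+b).
$$

The function $\phi$ is the convolution of $g\ge0$ with $N(0,hI)$. It is finite almost everywhere. Up to a Gaussian factor it is a Laplace transform, whose domain is convex, so it is finite and smooth everywhere. Differentiation gives
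$$
\nabla\phi(x)=h^{-1}\,\mathbb E\big[(y-x)(g(y)-\phi(x))\mid x\big].
$$
Pair this with a unit vector and use Cauchy–Schwarz to get $|\nabla\phi(x)|^2\le h^{-1}\operatorname{Var}(g\mid x)$. Thus $\mathbb E_p|\nabla\phi|^2\le4L(a+b)$.

Let $s=\sqrt{q/p}=\mathbb E[W^2\mid x]^{1/2}$. Since $s\ge f\ge0$, we have $(s-f)^2\le s^2-f^2$, which gives $\|s-f\|^2\le b$. Also $\|\phi-f\|^2\le\|g-W\|^2\le a$. Hence $\|s-\phi\|^2\le2(a+b)$. Substituting $\phi$ into the definition of $\mathcal I$ proves the lemma. ∎

### B.2 Proof of Theorem 5.2

Summing (3) and using $K_T\ge0$ gives
$$
\sum_{t<T}\mathbb E\big[a(Q_t)+b(Q_t)\big]\le\frac{4H_d}\beta(K_0+T\delta).
$$
Lemma B.1 gives the rate.

Now let $\delta=0$. Then $\sum_t\mathcal I(q_t)<\infty$ almost surely. Also $\bar K=\sup_tK_t<\infty$ almost surely, since $K_t$ is a nonnegative supermartingale. Fix such an outcome. There are smooth $\phi_t$ for which $\nabla\phi_t$ and $\phi_t-\sqrt{q_t/p}$ both tend to zero in $L^2(p)$.

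On a ball $D$, the density $p$ is bounded above and away from zero, so it satisfies a Poincaré inequality there. Hence there are bounded constants $c_t$ with $\int_D(\sqrt{q_t/p}-c_t)^2\,p\to0$. By Cauchy–Schwarz, $\int_D|q_t-c_t^2p|\to0$. This gives $|c_t^2-1|\,p(D)\le|q_t(D)-p(D)|+o(1)$, and so
$$
\limsup_t\int|q_t-p|\le2\Big(p(D^c)+\sup_tq_t(D^c)\Big).
$$
Data processing gives $q_t(D^c)\le(\bar K+\ln2)/\ln(1/p(D^c))$. The right side therefore vanishes as $D$ grows. ∎

### B.3 Proof of Corollary 5.3

Let $s=\sqrt{q/p}$. For every smooth $\phi$,
$$
\sqrt{\operatorname{Var}_ps}\le\|s-\phi\|+\alpha^{-1/2}\|\nabla\phi\|.
$$
By Cauchy–Schwarz, $\operatorname{Var}_ps\le(L^{-1}+\alpha^{-1})\,\mathcal I(q)/4$. Le Cam's inequality gives $\mathrm{TV}(q,p)^2\le1-(\mathbb E_ps)^2=\operatorname{Var}_ps$. Now apply Theorem 5.2. ∎

## C Analysis under the Log-Sobolev Inequality

### C.1 Proof of Lemma 5.5

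We run the hypercontractivity argument of Gross (1975) along the heat flow, and then pass to its entropic dual as in Carlen & Cordero-Erausquin (2009). We use one known fact: $p^{(s)}=p*N(0,sI)$ satisfies the log-Sobolev inequality with constant $\alpha_s=\alpha/(1+\alpha s)$ (Chafaï, 2004).

Set $\rho=(1+\alpha h)^{-1/2}$. For $\varphi,\chi\in C_c^\infty(\mathbb R^d)$, let $f=e^{\varphi/(1+\rho)}$ and $g=e^{\chi/(1+\rho)}$. For $s\in[0,h]$, define
$$
g_s=g*N(0,(h-s)I),\qquad c(s)=1+\frac1{\rho(1+\alpha s)},\qquad I(s)=\int g_s^{c(s)}\,dp^{(s)} .
$$
The functions $g_s$ are bounded away from zero and have bounded derivatives of every order. We may therefore differentiate, using $\partial_sg_s=-\frac12\Delta g_s$ and the heat equation for $p^{(s)}$:
$$
I'=c'\int g_s^c\log g_s\,dp^{(s)}+\frac{c(c-1)}2\int g_s^{c-2}|\nabla g_s|^2\,dp^{(s)} .
$$
Since $c'=-\alpha_s(c-1)$, the log-Sobolev inequality for $p^{(s)}$ gives
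$$
\frac d{ds}\frac{\log I}{c}=\frac{c-1}{c^2I}\Big(2\int|\nabla g_s^{c/2}|^2\,dp^{(s)}-\alpha_s\operatorname{Ent}_{p^{(s)}}(g_s^c)\Big)\ge0 .
$$
The exponents $c(0)=1+1/\rho$ and $c(h)=1+\rho$ are conjugate. By Hölder's inequality and this monotonicity,
$$
\mathbb E_\nu[f(x)g(y)]=\mathbb E_p[fg_0]\le\|f\|_{L^{1+\rho}(p)}\|g_0\|_{L^{1+1/\rho}(p)}\le\|f\|_{L^{1+\rho}(p)}\|g\|_{L^{1+\rho}(p^{(h)})} .
$$

Write $K=\mathrm{KL}(Q\|\nu)$. The Donsker–Varadhan inequality gives $\mathbb E_Q\log(fg)\le K+\log\mathbb E_\nu[fg]$. Therefore
$$
\big(\mathbb E_Q\varphi(x)-\log\mathbb E_pe^\varphi\big)+\big(\mathbb E_Q\chi(y)-\log\mathbb E_{p^{(h)}}e^\chi\big)\le(1+\rho)K .
$$
Taking suprema over $\varphi$ and $\chi$ yields $K_X+K_Y\le(1+\rho)K$, where $K_X$ and $K_Y$ are the divergences between the corresponding marginals of $Q$ and $\nu$.

By the chain rule, $a=K-K_Y$ and $b=K-K_X$. Hence $a+b\ge(1-\rho)K$. Finally, $\alpha h=1/(2\kappa)\le\frac12$, and concavity gives $1-(1+z)^{-1/2}\ge z/3$ on $[0,\frac12]$. So $1-\rho\ge1/(6\kappa)$. ∎

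### C.2 Proofs of Theorem 5.6, Corollary 5.7 and Theorem 5.8

Inequality (3) and Lemma 5.5 give
$$
\mathbb EK_{t+1}\le(1-\lambda)\,\mathbb EK_t+\delta,\qquad\lambda=\frac\beta{24\kappa H_d}.
$$
Iterating yields $\mathbb EK_T\le(1-\lambda)^TK_0+\delta/\lambda$, which is Theorem 5.6.

For Corollary 5.7, note that
$$
|\nabla\log(q_0/p)(x)|=|\nabla V(x)-L(x-x_0)|\le2L|x-x_0|.
$$
The log-Sobolev inequality then gives $K_0\le\frac1{2\alpha}\cdot4L^2\cdot\frac dL=2\kappa d$.

For Theorem 5.8, apply Lemma 5.1 with $B=[d]$, $m=\alpha$ and $M=L$. Here $K_B(Q_t)=K_t$, so the same recursion holds with $\lambda=\beta/(\kappa H_d)$. ∎

## D Analysis of the Lower Bounds

### D.1 Proof of Proposition 3.2

Write $\psi_i=\tanh(kx_i)$, $g=\prod_{i\le k}\psi_i$ and $\theta=1/(6k^2)$.

**Part 1.** The diagonal entries of $\nabla^2g$ are at most $k^2$ in absolute value. The squares of the off-diagonal entries sum to at most
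$$
2k^4\sum_{i<j}(1-\psi_i^2)(1-\psi_j^2)\prod_{l\ne i,j}\psi_l^2\le2k^4 .
$$
The last sum is at most one because it is the probability that exactly two of $k$ independent events occur. Thus $\|\nabla^2g\|\le3k^2$ and $\|\theta\nabla^2g\|\le\frac12$.

Next, $\mathbb E_\gamma\psi_i^2\ge1-\frac{2}{k\sqrt{2\pi}}\ge1-\frac{4}{5k}$. Bernoulli's inequality gives $\mathbb E_\gamma g^2\ge\frac15$. Since $g$ is symmetrically distributed under $\gamma$,
$$
\mathrm{KL}(\gamma\|p_k)=\log\mathbb E_\gamma\cosh(\theta g)\ge\log\Big(1+\frac1{360k^4}\Big)\ge\frac1{400k^4}.
$$

**Part 2.** Talagrand (1996) proved $W_2^2(\mu,N(0,1))\le2\,\mathrm{KL}(\mu\|N(0,1))$. Increasing maps are optimal for $W_2$ on the line. Applying the inequality to each active coordinate, conditionally on $x_P$, gives
$$
\mathbb E_\gamma\Big[\tfrac12|F(x)|^2-\tfrac12|x|^2-\sum_{i\in A}\log\partial_iF_i\Big]\ge\tfrac12\mathbb E_\gamma|u|^2 .
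$$
The Hessian bound gives $-\theta g(F(x))+\theta g(x)\ge-\theta\langle\nabla g,u\rangle-\frac14|u|^2$.

Suppose $|A\cap[k]|\ne1$ and let $i\in A$. If $i>k$, then $\partial_ig=0$. Otherwise there is another active $j\le k$. The function $\partial_ig$ is odd in $x_j$, and $u_i$ does not depend on $x_j$. In both cases $\mathbb E_\gamma[u_i\,\partial_ig]=0$. It follows that $\ell_\gamma(F)\ge\frac14\mathbb E_\gamma|u|^2$.

**Part 3.** Let $\omega(k,r)$ be the probability that a uniform $r$-subset of $[d]$ meets $[k]$ in exactly one point, and put $z=kr/d$. For $2\le k\le d$ we have $(r-1)(k-1)\ge(rk-d)/2$. Therefore
$$
\omega(k,r)\le\frac{kr}d\Big(1-\frac{r-1}{d-1}\Big)^{k-1}\le\sqrt e\,z\,e^{-z/2}.\tag{7}
$$
For $r=d/2$, this is at most $ke^{-k/4}$. By Part 2, the chain stays at $\gamma$ until a mask meets $[k]$ in exactly one point. A union bound and Part 1 complete the proof. ∎

### D.2 Proof of Theorem 5.10

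Let $N=\lfloor\log_2d\rfloor-1$ and $\mathcal K=\{2,4,\dots,2^N\}$, so that $k\le d/2$ for all $k\in\mathcal K$.

We have $ze^{-z/2}\le2\int_{z/2}^ze^{-s/2}ds$, and these intervals do not overlap as $k$ ranges over $\mathcal K$. By (7), for every $r$,
$$
\sum_{k\in\mathcal K}\omega(k,r)\le4\sqrt e<7.\tag{8}
$$

We next show that $\omega(k,r)\le\frac23$ for $k\in\mathcal K$. For $r=1$, it equals $k/d\le\frac12$. For $r\ge2$, let $\omega_j$ be the probability that the intersection has size $j$, and put $n'=d-k-r+1$. If $\omega_1>0$, then $n'\ge0$ and
$$
\frac{\omega_0+\omega_2}{\omega_1}=\frac{n'}{kr}+\frac{(k-1)(r-1)}{2(n'+1)}\ge\frac{n'}{kr}+\frac{kr}{8(n'+1)}\ge\frac12 .
$$
The last step uses $kr\ge4$ when $n'=0$. Otherwise it uses $n'+1\le2n'$ and the AM–GM inequality. Thus $\omega_1\le\frac23$.

On $[0,\frac23]$ we have $1-\omega\ge e^{-2\omega}$. By Part 2 of Proposition 3.2, for the target $p_k$,
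$$
\Pr(q_T=\gamma)\ge\mathbb E\prod_{t<T}\big(1-\omega(k,r_t)\big)\ge\mathbb E\exp\Big(-2\sum_{t<T}\omega(k,r_t)\Big).
$$
By Jensen's inequality and (8), the average of the right side over $k\in\mathcal K$ is at least $e^{-14T/N}$. Some $k$ attains at least the average. ∎

### D.3 Proof of Theorem 5.11

Take $V(x)=\frac\alpha2x_1^2+\frac L2\sum_{i\ge2}x_i^2$, and let $q_0$ be $p$ translated by $e_1$. We show by induction that $Q_t$ is $\nu$ translated by $(\xi_te_1,\zeta_te_1)$, with $0<\xi_t\le\zeta_t$. Initially $\xi_0=\zeta_0=1$.

A layer cannot change the passive marginal, so any layer that makes the active conditional exact is optimal. By strong convexity it is then the unique minimizer. The pairs $(x_i,y_i)$ are independent under $\nu$, and a translation makes the active conditional exact:

- If $x_1$ is active, it sets $\xi_{t+1}=\zeta_t/(1+\alpha h)$ and keeps $\zeta_t$.
- If $y_1$ is active, it sets $\zeta_{t+1}=\xi_t$ and keeps $\xi_t$.
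- Otherwise it is the identity.

This proves the induction step. In the first case,
$$
\xi_{t+1}^2\ge(1+\alpha h)^{-2}\xi_t^2\ge(1-1/\kappa)\,\xi_t^2 .
$$
That case has probability $\frac34\cdot\mathbb E[r]/d=3/(4H_d)$. Hence
$$
\mathbb E\,\xi_{t+1}^2\ge\Big(1-\frac3{4\kappa H_d}\Big)\mathbb E\,\xi_t^2 .
$$
Since $\mathrm{KL}(q_t\|p)=\alpha\xi_t^2/2$, the theorem follows. ∎
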